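\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of Non-Stationarity for\\ Variance-Coupled Graph Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Variance-coupled Gaussian processes let a positive auxiliary signal modulate the edges of a graph through an exponent $\gamma$. Sesh Kumar and Borovitskiy proved that their kernel is a node-wise rescaling of a stationary kernel exactly at $\gamma=1$, provided the signal is non-constant and both the graph and its distance-two graph are connected. We give a shorter proof under the same hypotheses. It keeps their comparison of nodes at distance two, which reduces to a single sum, and replaces the rest of the commutator analysis by one application of the precision matrix to the constant vector. We also show that, for connected graphs with unit edge weights, the distance-two hypothesis is necessary for the result to hold for every such signal.
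\end{abstract}

% ==================================================================
\section{Introduction}
\label{sec:intro}
% ==================================================================

Measurements on a network often vary more at some nodes than at others. A Gaussian process prior can account for this by multiplying each node's value by a constant, but doing so leaves every correlation as it was. When a non-stationary model is proposed, it is therefore natural to ask whether it does more than rescale a stationary one.

Standard graph kernels are functions of the Laplacian~\cite{SmolaKondor,Matern}, and so are stationary in the sense of graph signal processing~\cite{Perraudin,Marques}. Sesh Kumar and Borovitskiy~\cite{VCGP} introduced \emph{Variance-Coupled Gaussian Processes} (VCGPs), in which an auxiliary signal $d$ alters the couplings through an exponent $\gamma$. Their main theoretical result answers the question above. If $d$ is positive and non-constant, and the graph and its distance-two graph are connected, then $\gamma=1$ is the only exponent that gives a rescaled stationary kernel. Their proof, the only one we know of, derives an identity between two commutators and evaluates it first at distance two and then on edges.

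\textbf{Our approach.}
A stationary precision matrix on a connected graph has equal row sums, because it preserves the kernel of the Laplacian. Comparing nodes at distance two, as in~\cite{VCGP}, determines the rescaling up to a constant. After that rescaling, the $i$-th row sum is proportional to $d_i^{\gamma-1}$, and the result follows.

\textbf{Contributions.}
\begin{enumerate}[nosep,leftmargin=*]
\item \textbf{Proof:} We prove Proposition~1 of~\cite{VCGP} under its original hypotheses, from one matrix entry and one row sum (Section~\ref{sec:main}, Appendix~\ref{app:proof}).
\item \textbf{Necessity:} On every connected graph with unit edge weights whose distance-two graph is disconnected, and for every $\gamma\neq1$, we construct a non-constant signal whose kernel is a rescaled stationary one (Section~\ref{sec:necessity}). The short proof does not use this.
\end{enumerate}

% ==================================================================
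\section{Background and Motivation}
\label{sec:background}
% ==================================================================

\textbf{Graph Laplacians.}
Throughout, $G=(V,E,w)$ is a finite undirected graph on $n$ nodes, with $w_{ij}>0$ on edges and $w_{ij}=0$ elsewhere. Its Laplacian acts by $(\m{L}f)_i=\sum_j w_{ij}(f_i-f_j)$. Thus $\m{L}_{ij}=-w_{ij}$ for $i\neq j$, and $\m{L}\one=0$ for the all-ones vector $\one$. The identity $f^\top\m{L}f=\sum_{\{i,j\}\in E}w_{ij}(f_i-f_j)^2$ shows that $\m{L}$ is positive semidefinite and that, when $G$ is connected, $\m{L}f=0$ only for constant $f$.

\textbf{Stationarity up to rescaling.}
We call a positive definite matrix $\m{C}$ \emph{stationary} if $\m{C}\m{L}=\m{L}\m{C}$. This is the notion used in Proposition~1 of~\cite{VCGP} (see also~\cite[Definition~2]{Marques}), and it includes every positive function of $\m{L}$. A kernel is \emph{rescaled stationary} if it equals $\m{S}\m{C}\m{S}$ with $\m{C}$ stationary and $\m{S}$ positive diagonal.

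\textbf{The distance-two graph.}
Two distinct nodes are at \emph{distance two} if they share a neighbour but are not adjacent. Joining all such pairs gives a graph $G_2$ on $V$. Jafari and Musawi~\cite{Jafari} characterise the graphs for which $G_2$ is connected.

% ==================================================================
\section{Stationary Rescalings of Variance-Coupled Kernels}
\label{sec:family}
% ==================================================================

\begin{definition}[Variance-coupled kernel~\cite{VCGP}]
For $\m{D}=\diag(d_1,\dots,d_n)$ with all $d_i>0$, and for $\tau,s>0$ and $\gamma\in\R$, put
\[
\m{Q}_\gamma=\m{D}^{-1}+2\tau\,\m{D}^{-\gamma/2}\m{L}\m{D}^{-\gamma/2},
\qquad
\m{K}_\gamma=s\,\m{Q}_\gamma^{-1}.
\]
\end{definition}

The inverse exists because $\m{Q}_\gamma$ is the sum of a positive definite and a positive semidefinite matrix.

\subsection{The unique stationary exponent}
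\label{sec:main}

\begin{proposition}[Sesh Kumar and Borovitskiy~\cite{VCGP}]\label{prop:main}
Suppose that $G$ is connected, $d$ is positive and non-constant, and $\tau,s>0$.
\begin{enumerate}[label=(\arabic*),nosep,leftmargin=*]
\item (\textbf{Factorisation}) With $\m{K}_{\mathrm{stat}}=s(\m{I}+2\tau\m{L})^{-1}$, we have $\m{K}_1=\m{D}^{1/2}\m{K}_{\mathrm{stat}}\m{D}^{1/2}$. In particular, $\m{K}_1$ and $\m{K}_{\mathrm{stat}}$ have equal correlation matrices.
\item (\textbf{Uniqueness}) If $G_2$ is connected and $\gamma\neq1$, then $\m{K}_\gamma$ cannot be written as $\m{S}\m{C}\m{S}$ with $\m{S}$ positive diagonal and $\m{C}$ a positive definite matrix commuting with $\m{L}$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:proof} contains the complete proof. It also shows where the exponent $1$ comes from. The rescaling that restores the original edge weights turns $\m{Q}_\gamma$ into $\m{D}^{\gamma-1}+2\tau\m{L}$, whose row sums are the numbers $d_i^{\gamma-1}$. These agree only at $\gamma=1$.

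\textbf{Relation to the original proof.}
The argument in~\cite[Appendix~A]{VCGP} splits the rescaled precision as $\m{M}=\Delta+2\tau\,\Phi\m{L}\Phi$, with two unknown diagonal matrices, and derives $[\Delta,\m{L}]=-2\tau[\Phi\m{L}\Phi,\m{L}]$. It expresses the right-hand side through $\m{L}\Phi\m{L}$ and evaluates it at distance two to show that $\Phi$ is scalar. It then evaluates the remaining commutator on each edge, shows that $\Delta$ is scalar, and converts this into a statement about $d$.

We take from that proof the passage to $\m{M}$ and the idea of looking at distance two. The splitting, the second unknown $\Delta$, the commutator identity and the edge calculation are all removed. At distance two the diagonal of $\m{M}$ plays no part, so it need not be separated. Once $\Phi$ is scalar, the equation $\m{L}\m{M}\one=\m{M}\m{L}\one=0$ finishes the proof. This last step is the textbook fact that commuting matrices preserve each other's kernels.

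\subsection{Necessity of the distance-two hypothesis}
\label{sec:necessity}

One might hope to dispense with the distance-two step too, and argue from the connectedness of $G$ alone. This is not possible, and for unit weights no weaker condition on the graph suffices.

\begin{proposition}[Necessity for unit weights]\label{prop:necessity}
Suppose that $G$ is connected, all its edges have weight $1$, and $G_2$ is disconnected. For any $\gamma\neq1$ and $\tau,s>0$, there is a positive non-constant $d$, depending on $\gamma$ and $\tau$, for which $\m{K}_\gamma$ is rescaled stationary.
\end{proposition}

The construction, in Appendix~\ref{app:necessity}, runs the row-sum step backwards: it fixes a non-constant rescaling and then chooses $d$ to equalise the row sums.

% ==================================================================
\section{Discussion and Conclusion}
\label{sec:discussion}
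% ==================================================================

The uniqueness of $\gamma=1$ rests on two consequences of stationarity. Entries at distance two fix the rescaling, and the constant vector then reads off $d^{\gamma-1}$. The original argument was already elementary, and its distance-two idea remains in ours. The saving lies in the surrounding commutator algebra and in the second entrywise calculation.

\textbf{Limitations.}
Both propositions concern $s\,\m{Q}_\gamma^{-1}$ with one global exponent. We prove nothing about the squared or block variants in~\cite{VCGP}. Proposition~\ref{prop:necessity} needs unit weights and a specially chosen signal. It also uses commutation as the definition of stationarity, which is broader than being a function of $\m{L}$ when eigenvalues repeat.

\textbf{Future work.}
It would be useful to bound from below the distance between $\m{K}_\gamma$ and the set of rescaled stationary kernels.

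\begin{thebibliography}{9}

\bibitem{Matern}
V.~Borovitskiy, I.~Azangulov, A.~Terenin, P.~Mostowsky, M.~P. Deisenroth, and N.~Durrande.
Mat\'ern Gaussian processes on graphs.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2021.

\bibitem{Jafari}
S.~H. Jafari and S.~R. Musawi.
Connectivity of 2-distance graphs.
arXiv:2306.15301, 2023.

\bibitem{Marques}
A.~G. Marques, S.~Segarra, G.~Leus, and A.~Ribeiro.
Stationary graph processes and spectral estimation.
\emph{IEEE Transactions on Signal Processing}, 2017. arXiv:1603.04667.

\bibitem{Merris}
R.~Merris.
Laplacian graph eigenvectors.
\emph{Linear Algebra and its Applications}, 278:221--236, 1998.

\bibitem{Perraudin}
N.~Perraudin and P.~Vandergheynst.
Stationary signal processing on graphs.
\emph{IEEE Transactions on Signal Processing}, 2017. arXiv:1601.02522.

\bibitem{VCGP}
K.~S. Sesh Kumar and V.~Borovitskiy.
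Practical non-stationary graph Gaussian processes.
arXiv:2611.09247, 2026.

\bibitem{SmolaKondor}
A.~J. Smola and R.~Kondor.
Kernels and regularization on graphs.
In \emph{Conference on Learning Theory}, 2003.

\end{thebibliography}

\appendix

% ==================================================================
\section{Full proof of Proposition~\ref{prop:main}}
\label{app:proof}
% ==================================================================

Both parts start from
\begin{equation}\label{eq:factor}
\m{Q}_\gamma=\m{D}^{-\gamma/2}\bigl(\m{D}^{\gamma-1}+2\tau\m{L}\bigr)\m{D}^{-\gamma/2}.
\end{equation}

\textbf{Part (1).}
Inverting~\eqref{eq:factor} at $\gamma=1$ gives $(\m{K}_1)_{ij}=\sqrt{d_id_j}\,(\m{K}_{\mathrm{stat}})_{ij}$, and the factor $\sqrt{d_id_j}$ cancels in the correlation.

\textbf{Part (2).}
Suppose $\m{K}_\gamma=\m{S}\m{C}\m{S}$ as in the statement, and let $\Phi=\m{S}\m{D}^{-\gamma/2}=\diag(\phi_i)$, so that $\phi_i>0$. Then
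\[
\m{M}:=s\,\m{C}^{-1}=\m{S}\m{Q}_\gamma\m{S}=\Phi\bigl(\m{D}^{\gamma-1}+2\tau\m{L}\bigr)\Phi
\]
commutes with $\m{L}$, and $\m{M}_{ik}=-2\tau\phi_i\phi_kw_{ik}$ for $i\neq k$. If $i$ and $j$ are at distance two, then $\m{M}_{ij}=\m{L}_{ij}=0$, so only their common neighbours $k$ contribute to
\[
0=\sum_k\bigl(\m{M}_{ik}\m{L}_{kj}-\m{L}_{ik}\m{M}_{kj}\bigr)
=2\tau\,(\phi_i-\phi_j)\sum_k\phi_k\,w_{ik}w_{kj}.
\]
The last sum is positive, so $\phi_i=\phi_j$. As $G_2$ is connected, $\Phi=c\,\m{I}$ with $c>0$. Since $\m{L}\one=0$, it follows that
\[
0=\m{M}\m{L}\one=\m{L}\m{M}\one=c^2\,\m{L}\bigl(\m{D}^{\gamma-1}\one\bigr).
\]
As $G$ is connected, $d_i^{\gamma-1}$ does not depend on $i$. This is impossible for non-constant $d$ and $\gamma\neq1$.\hfill$\square$

% ==================================================================
\section{Proof of Proposition~\ref{prop:necessity}}
\label{app:necessity}
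% ==================================================================

\paragraph{Notation.}
Let $A$ be a component of $G_2$ and let $B=V\setminus A$; both are non-empty. Write $\m{L}=\m{L}_A+\m{L}_B+\m{L}_\times$ for the Laplacians of the edges inside $A$, inside $B$, and between the two sides. Let $m_i<n$ be the number of neighbours of $i$ on the opposite side, and let $e_i$ be the $i$-th coordinate vector.

\paragraph{Step 1: the three Laplacians commute.}
Take an edge $\{i,j\}$ inside one side. A node on the opposite side adjacent to just one of $i,j$ would be at distance two from the other, contrary to the choice of $A$. So $i$ and $j$ have the same neighbours on the opposite side, and $v=e_i-e_j$ satisfies $\m{L}_\times v=m_iv$. (This neighbourhood structure appears in~\cite{Jafari}, and such eigenvectors are classical~\cite{Merris}.) By symmetry of $\m{L}_\times$, the matrix $vv^\top$ commutes with it. Now $\m{L}_A$ and $\m{L}_B$ are sums of such matrices, and $\m{L}_A\m{L}_B=\m{L}_B\m{L}_A=0$. Hence
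\[
\widetilde{\m{L}}=4\m{L}_A+\m{L}_B+2\m{L}_\times
\]
is a Laplacian that commutes with $\m{L}$.

\paragraph{Step 2: equalising the row sums.}
Define
\[
(\phi_i,u_i)=
\begin{cases}
\bigl(2,\ \tau(n-m_i)\bigr), & i\in A,\\
\bigl(1,\ \tau(4n+2m_i)\bigr), & i\in B,
\end{cases}
\qquad\qquad
d_i=u_i^{1/(\gamma-1)}.
\]
We have $0<u_i\le\tau n$ on $A$ and $u_i\ge4\tau n$ on $B$, so $d$ is positive and non-constant. Put $\Phi=\diag(\phi_i)$ and $\m{M}=\Phi(\m{D}^{\gamma-1}+2\tau\m{L})\Phi$. Off the diagonal, $\m{M}$ agrees with $2\tau\widetilde{\m{L}}$. Since $(\m{L}\phi)_i$ equals $m_i$ on $A$ and $-m_i$ on $B$, every row sum is
\[
(\m{M}\one)_i=\phi_i^2u_i+2\tau\phi_i(\m{L}\phi)_i=4\tau n.
\]
Therefore $\m{M}=4\tau n\,\m{I}+2\tau\widetilde{\m{L}}$, which is positive definite and commutes with $\m{L}$. By~\eqref{eq:factor}, $\m{K}_\gamma=\m{S}\m{C}\m{S}$ with $\m{S}=\Phi\m{D}^{\gamma/2}$ and $\m{C}=s\,\m{M}^{-1}$.\hfill$\square$

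\end{document}
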